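\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ban}{\mathcal{B}}
\newcommand{\KL}[2]{\mathsf{D}(#1\Vert #2)}
\DeclareMathOperator{\tr}{tr}

\title{\bf Efficient Estimation under Distribution Shift from\\ Linearly Many Samples via Polarized Balancing}
\author{Claude}
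\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard remedy for distribution shift is to reweight a sample of size $n$ so that it matches $d$ moments of the target population. When the importance weights are log-linear, the outcome is arbitrary and the feature distribution is unknown, the usual estimators need $n\gtrsim d^2$ to be root-$n$ consistent, and the best guarantees for their bias-corrected versions need $n\gtrsim d^{3/2}$. We show that $n\gtrsim d$ suffices for sub-Gaussian features, with no logarithmic factor and no sparsity. The mean squared error of our estimator exceeds the classical efficiency bound by $O((d+\log n)/n^2)$, and we prove that an excess of order $d/n^2$ is unavoidable. Efficient estimation is therefore possible if and only if $d=o(n)$. The same construction recovers the classical limit law of inverse propensity weighting with a fitted logistic model whenever $d=o(n)$.
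\end{abstract}

\section{Introduction}\label{sec:intro}

A predictive model is often evaluated on one population and deployed on another. Suppose that a hospital has labeled records and wants to know how its model would perform in a region for which only summary statistics are published. The usual approach is to tilt the distribution of the records as little as possible, in relative entropy, until it reproduces the published statistics, and to average the loss under the tilted distribution. This procedure is known as \emph{calibration} in survey sampling and as \emph{entropy balancing} in causal inference \cite{Haberman84,DevilleSarndal92,Hainmueller12}. Inverse propensity weighting with a logistic model has the same structure, because the treated population is then an exponential tilt of the untreated one.

The tilted distribution becomes a more credible model as more statistics are matched, so one would like their number $d$ to be large. However, fitting $d$ parameters on $n$ observations generally creates a bias of order $d/n$. This bias dominates the standard error once $d$ exceeds $\sqrt n$. Su, Mou, Ding and Wainwright \cite{Su23} removed its leading term for inverse propensity weighting and obtained root-$n$ consistency for $n\gtrsim d^{3/2}$, up to logarithmic factors. Lin et al.\ \cite{Lin24} reached the same exponent for general estimating equations with the jackknife. These results leave open whether the exponent can be lowered to one when the feature distribution is unknown and no model is imposed on the outcome. We show that it can.

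\textbf{Contributions.}
\begin{itemize}
\item We construct an estimator that is \emph{root-$n$ consistent as soon as $n\ge Cd$}. It applies to calibration, to average treatment effects and to contrasts of logistic regression coefficients.
\item For calibration with $\log n\lesssim d\le n/C$, we show that the \emph{minimax excess risk} over the efficiency bound is of order $d/n^2$.
\item Both results rest on a general theorem for analytic moment equations. It needs \emph{only second moments of one-dimensional projections} and a pilot estimate of constant accuracy.
\item We show that the estimator can be evaluated with \emph{polynomially many arithmetic operations}, although it corrects the bias to order $\log n$.
\end{itemize}
All proofs are collected in Appendix~\ref{sec:appendix}.

\section{Related work}\label{sec:related}

The geometry of information projections is due to Csisz\'ar \cite{Csiszar75}, and Haberman \cite{Haberman84} proved asymptotic normality of the reweighted mean for fixed $d$. Later work established double robustness \cite{ZhaoPercival17}, efficiency with a slowly growing number of moments \cite{ChanYamZhang16}, and guarantees for transporting effects or predictions to a population known only through summaries \cite{ChenChenYu23,ZhangRothenhausler26}. Estimating equations of growing dimension are studied in \cite{Portnoy88,HeShao00}, and first-order bias corrections in \cite{Cattaneo19,Su23,Lin24}. To our knowledge, the condition $n\gtrsim d^{3/2}$ of \cite{Su23,Lin24} is the weakest one available for the nonlinear problems considered here. Larger dimensions have been reached under additional structure, such as sparsity \cite{AtheyImbensWager18,Tan20} or Gaussian and similarly structured features \cite{SurCandes19,Jiang22,CelentanoWainwright23,ChenLiuMukherjee24}.

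Estimating the terms of a Taylor expansion without bias is an established idea. It underlies higher-order influence functions \cite{Robins08,Liu17} and the functional estimators of \cite{ZhouLiZhang21,KoltchinskiiLi23}, and it is related to higher-order Neyman orthogonality \cite{Mackey18,Bonhomme24}. Koltchinskii and Li \cite{KoltchinskiiLi23} evaluate the Taylor forms at estimators computed on disjoint blocks, as we do. The closest result in terms of dimension is that of Chang and Kuchibhotla \cite{ChangKuchibhotla26}. They treat smooth functionals of a Banach space valued mean, and they obtain asymptotic normality for precision matrices and least squares coefficients when $d\log^2(en)=o(n)$.

We add two ingredients to this line of work. First, we regard the entire estimating function as the unknown mean, so that the quantity of interest becomes a bounded holomorphic functional on the unit ball of a function space. Second, we bound the variance of each Taylor term by passing to Gaussian variables and then polarizing, in the manner of Gaussian decoupling \cite{Kwapien87}. The passage to Gaussians avoids the norm of a single observation, which can be exponential in $\sqrt d$ in our function space. Polarization saves a factorial, and this removes all logarithms from the sample size condition.

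\section{Problem statement and motivating examples}\label{sec:problem}

We observe independent copies $Z_1,\dots,Z_n$ of a random variable $Z$, where $n\ge2$, and we want to estimate
\begin{equation}\label{eq:problem}
\theta=\E[h(Z,\lambda^\star)],\qquad\text{where $\lambda^\star\in\R^d$ satisfies}\quad \E[g(Z,\lambda^\star)]=0 .
\end{equation}
The measurable functions $g$ and $h$ are known and take values in $\R^d$ and $\R$, respectively. We write $\bar g(\lambda)$ and $\bar h(\lambda)$ for their expectations. Vectors carry the Euclidean norm, $u^\top v$ involves no complex conjugation, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable. We abbreviate $D=d+\log n$.

\begin{assumption}[Analytic moment equation]\label{ass:main}
For every $z$, the functions $g(z,\cdot)$ and $h(z,\cdot)$ extend to entire functions on $\CC^d$. There is $M\ge1$ such that the following hold.
\begin{enumerate}
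\item[(i)] $\E|u^\top g(Z,\lambda)|^2\le M^2$ and $\E|h(Z,\lambda)|^2\le M^2$ for all $u,\lambda\in\CC^d$ with $\|u\|\le1$ and $\|\lambda-\lambda^\star\|\le2$.
\item[(ii)] The Jacobian $J$ of $\bar g$ at $\lambda^\star$ is symmetric and satisfies $J\succeq I/M$.
\end{enumerate}
\end{assumption}

By (i), Cauchy's formula and Fubini's theorem, $\bar g$ and $\bar h$ are holomorphic and bounded by $M$ on the open ball of radius $2$ around $\lambda^\star$. In particular, $\|J\|\le M/2$ and $\|\nabla\bar h(\lambda^\star)\|\le M/2$. The \emph{influence function} of $\theta$ and its variance are
\begin{equation}\label{eq:influence}
\varphi(z)=h(z,\lambda^\star)-\theta-\nabla\bar h(\lambda^\star)^\top J^{-1}g(z,\lambda^\star),\qquad \sigma^2=\E[\varphi(Z)^2].
\end{equation}
For fixed $d$, the plug-in estimator has asymptotic variance $\sigma^2/n$. This is the efficiency bound when the law of $Z$ is otherwise unrestricted. Our aim is to attain it when $d$ is almost as large as $n$.

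\begin{definition}[Regular features]
A random vector $X\in\R^d$ is $\kappa$-regular, where $\kappa\ge1$, if every unit vector $u\in\R^d$ satisfies $\E\exp((u^\top X)^2/\kappa^2)\le2$ and $\E(u^\top X)^2\ge\kappa^{-2}$.
\end{definition}

\begin{example}[Calibration to known moments]\label{ex:cal}
Let $Z=(X,Y)$ have law $\PP$, and let $m\in\R^d$ be the known mean of $X$ in the target population. The first coordinates of $X$ and $m$ equal one. We denote by $\mathcal P(\kappa,d)$ the set of pairs $(\PP,m)$ such that $X$ is $\kappa$-regular, $\|Y\|_{L^4}\le\kappa$, and $\E[e^{X^\top\lambda^\star}X]=m$ for some $\|\lambda^\star\|\le\kappa$. Define $\QQ$ by $\mathrm d\QQ/\mathrm d\PP=e^{x^\top\lambda^\star}$. Every distribution $\QQ'$ under which $X$ has mean $m$ satisfies $\KL{\QQ'}{\PP}=\KL{\QQ'}{\QQ}+m^\top\lambda^\star$, where $\mathsf D$ is the relative entropy. Hence $\QQ$ is the information projection of $\PP$ onto the moment constraints. The target mean $\theta=\E_\QQ[Y]$ is of the form \eqref{eq:problem} with
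\[
g(z,\lambda)=e^{x^\top\lambda}x-m,\qquad h(z,\lambda)=e^{x^\top\lambda}y .
\]
The outcome $Y$, for instance the loss of a classifier, may depend on $X$ in any way. If $|X^\top\lambda^\star|\le B$ almost surely, then $\|\lambda^\star\|\le\kappa B$. Up to the value of $\kappa$, the bound on $\lambda^\star$ is thus weaker than strict overlap.
\end{example}

\begin{example}[Treatment effects and logistic regression]\label{ex:ate}
Let $Z=(X,A,Y)$, where $X$ is $\kappa$-regular and the treatment $A\in\{0,1\}$ has propensity $p(x)=(1+e^{-x^\top\lambda^\star})^{-1}$ with $\|\lambda^\star\|\le\kappa$. We observe $Y=Y(A)$. The potential outcomes $Y(0),Y(1)$ are independent of $A$ given $X$ and have $L^4$ norms at most $\kappa$. For any fixed $\lambda_0\in\R^d$ with $\|\lambda_0\|\le\kappa$, the average treatment effect $\E[Y(1)-Y(0)]$ is of the form \eqref{eq:problem} with
\[
g(z,\lambda)=\frac{(1-a)e^{x^\top\lambda}-a}{1+e^{x^\top\lambda_0}}\,x,\qquad
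h(z,\lambda)=a(1+e^{-x^\top\lambda})y-(1-a)(1+e^{x^\top\lambda})y .
\]
The equation $\bar g=0$ balances the tilted controls against the treated units. We will take $\lambda_0$ to be a pilot estimate, so that $g(z,\lambda^\star)$ approximates the negative logistic score. The choice $h(z,\lambda)=v^\top\lambda$, with a unit vector $v\in\R^d$, gives a contrast of the regression coefficients instead.
\end{example}

\begin{proposition}[Regularity and pilot estimate]\label{prop:pilot}
In both examples, Assumption~\ref{ass:main} holds and $\E|\varphi(Z)|^3\le C$, where $M$ and $C$ depend only on $\kappa$. Moreover, a convex program based on $n_0\ge D$ observations yields $\lambda_0\in\R^d$ with $\|\lambda_0\|\le\kappa$ such that $\|\lambda_0-\lambda^\star\|\le C(D/n_0)^{1/8}$ with probability at least $1-n^{-2}$.
\end{proposition}

We now construct the estimator. Let $U$ be the open unit ball of $\CC^d$. Let $\Ban$ be the complex Banach space of bounded holomorphic maps $F=(\Phi,\eta):U\to\CC^d\times\CC$, with norm
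\[
\|F\|=\sup_{\delta\in U}\max\{\|\Phi(\delta)\|,|\eta(\delta)|\}.
\]
The Earle--Hamilton theorem \cite{EarleHamilton70} states that a holomorphic map from $U$ into a concentric ball of smaller radius has a unique fixed point, and that its iterates converge to this point. For $\|F\|<1$ we may therefore define
\[
T(F)=\eta(\delta_\Phi),\qquad\text{where}\quad\delta_\Phi=\Phi(\delta_\Phi).
\]
Recall that a continuous $j$-homogeneous polynomial on $\Ban$ is a map $B(F)=\check B(F,\dots,F)$, where the \emph{polar form} $\check B$ is continuous, symmetric and $j$-linear.

\begin{proposition}[Expansion of the fixed point functional]\label{prop:T}
The functional $T$ is holomorphic on the open unit ball of $\Ban$. On this ball $T=\sum_{j\ge1}T_j$, where $T_j$ is a $j$-homogeneous polynomial with $|T_j(F)|\le\|F\|^j$. Moreover, $T_j(F)$ is the coefficient of $t^j$ in $t\,\eta(\delta(t))$, where the power series $\delta(t)$ solves $\delta(t)=t\,\Phi(\delta(t))$. In particular, $T_j(F)$ is a real polynomial in the Taylor coefficients of $F$ at $0$ of degree less than $j$.
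\end{proposition}

Set $r=1/(5M^2)$. Given a pilot $\lambda_0\in\R^d$, we encode an observation $z$ as the element $F_z\in\Ban$ defined by
\begin{equation}\label{eq:encoding}
F_z(\delta)=\Big(\delta-\frac{g(z,\lambda_0+r\delta)}{Mr},\ \frac{h(z,\lambda_0+r\delta)}{2M}\Big).
\end{equation}
The first component is a rescaled gradient step. If the pilot is accurate, then the pointwise mean $\mu=\E F_Z$ lies in the open unit ball of $\Ban$ and $\theta=2M\,T(\mu)$; see Lemma~\ref{lem:mean}. The following estimator is unbiased for the Taylor polynomial $2M\sum_{j\le K}T_j(\mu)$.

\begin{definition}[Polarized balancing]\label{def:estimator}
Split $N$ observations into $K$ blocks of equal size, and let $\bar F_i$ be the average of $F_z$ over block $i$. The polarized balancing estimator is
\begin{equation}\label{eq:estimator}
\widetilde\theta=2M\sum_{j=1}^K\binom Kj^{-1}\sum_{1\le i_1<\dots<i_j\le K}\check T_j(\bar F_{i_1},\dots,\bar F_{i_j}).
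\end{equation}
Given $n$ observations, we compute $\lambda_0$ from the first $n_0$ and $\widetilde\theta$ from the next $N=K\lfloor(n-n_0)/K\rfloor$, with $K=\lceil8M^2\log n\rceil$. We denote by $\widehat\theta$ the projection of $\widetilde\theta$ onto $[-2M,2M]$.
\end{definition}

\textbf{Main results.} We establish three properties of this estimator.
\begin{enumerate}
\item \textit{Linear sample size.} In both examples, $\widehat\theta$ has mean squared error $O(1/n)$ if $n\ge Cd$, and it has the classical limit law if $d=o(n)$.
\item \textit{Optimality.} In Example~\ref{ex:cal}, no estimator is uniformly root-$n$ consistent if $d/n\to\infty$, and no estimator is uniformly efficient unless $d=o(n)$.
\item \textit{Tractability.} For fixed $\kappa$, the estimator can be evaluated in polynomial time.
\end{enumerate}

\section{Statistical guarantees}\label{sec:guarantees}

Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $M$, and hence only on $\kappa$ in the examples. We start with the general problem \eqref{eq:problem}.

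\begin{theorem}[Expansion with linearly many samples]\label{thm:general}
There is $C=C(M)$ with the following property. If Assumption~\ref{ass:main} holds, $\lambda_0\in\R^d$ is fixed with $\|\lambda_0-\lambda^\star\|\le r^2$, and $N\ge C(d+K)$, then the estimator \eqref{eq:estimator} based on $Z_1,\dots,Z_N$ satisfies
\[
\widetilde\theta-\theta=\frac1N\sum_{i=1}^N\varphi(Z_i)+R_1+R_2,\qquad
\|R_1\|_{L^2}\le Ce^{-K/(4M^2)},\qquad\|R_2\|_{L^2}\le\frac{C\sqrt d}{N}.
\]
Moreover, $R_2$ is orthogonal in $L^2$ to the sum of the other two terms on the right.
\end{theorem}

The order $K$ enters the sample size condition additively. Thus each block may contain far fewer than $d$ observations, and the block averages need not be close to $\mu$. The theorem holds nonetheless because of the next inequality, a variant of the classical Gaussian decoupling bound \cite{Kwapien87}.

\begin{proposition}[Polar forms at independent Gaussians]\label{prop:polar}
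Let $G$ be a centered Gaussian vector in a finite-dimensional real subspace of $\Ban$ such that $\|\ell(G)\|_{L^2}\le s\|\ell\|$ for all $\ell\in\Ban^*$. Let $l\ge2$, and let $B$ be an $l$-homogeneous polynomial with $|B(F)|\le\|F\|^l$ on $\Ban$. Then independent copies $G_1,\dots,G_l$ of $G$ satisfy
\[
\E|\check B(G_1,\dots,G_l)|^2\le e^2s^2\Big(\frac{e^2}{l-1}\Big)^{l-1}\E\|G\|^{2(l-1)} .
\]
\end{proposition}

Bounding $\check B$ by the product of the norms of its arguments would lose the factor $(l-1)^{-(l-1)}$. That would lead to the condition $N\gtrsim dK$, which is $n\gtrsim d\log n$ for our choice of $K$.

\begin{theorem}[Calibration]\label{thm:cal}
For every $\kappa$ there are constants $C_0$ and $C$ such that the following holds with $n_0=\lceil C_0D\rceil$. If $n\ge Cd$ and $(\PP,m)\in\mathcal P(\kappa,d)$, then
\begin{equation}\label{eq:mse}
\E(\widehat\theta-\theta)^2\le\frac{\sigma^2}{n}+C\,\frac{d+\log n}{n^2}.
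\end{equation}
Along any sequence of such problems with fixed $\kappa$ and $d=o(n)$,
\begin{equation}\label{eq:linear}
\sqrt n\,(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Z_i)+o_P(1).
\end{equation}
If $\sigma$ is also bounded away from zero, then $\sqrt n(\widehat\theta-\theta)/\sigma$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

To show that \eqref{eq:mse} cannot be improved, we define the minimax excess risk
\[
\mathcal R_\kappa(n,d)=\inf_{\theta'}\ \sup_{(\PP,m)\in\mathcal P(\kappa,d)}\Big\{\E(\theta'-\theta)^2-\frac{\sigma^2}{n}\Big\}.
\]
The infimum ranges over all estimators based on the sample and on $m$, and both $\theta$ and $\sigma$ depend on $(\PP,m)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $\kappa_0,c_0>0$ such that the following hold for $\kappa\ge\kappa_0$.
\begin{enumerate}
\item[(i)] If $\min\{d,n\}\ge240$, then $\mathcal R_\kappa(n,d)\ge\min\{d,n\}/(24n^2)$.
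\item[(ii)] If $d\ge2$, then every estimator $\theta'$ satisfies $\sup_{\mathcal P(\kappa,d)}\E(\theta'-\theta)^2\ge c_0\min\{1,d/n^2\}$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:cal} and~\ref{thm:lower} immediately give the following characterization.

\begin{corollary}[Sample complexity of calibration]\label{cor:complexity}
Fix $\kappa\ge\kappa_0$. If $\max\{240,\log n\}\le d\le n/C$, then
\[
\frac{d}{24n^2}\le\mathcal R_\kappa(n,d)\le\frac{Cd}{n^2}.
\]
As $n\to\infty$, we have $\limsup n\,\mathcal R_\kappa(n,d)\le0$ if and only if $d=o(n)$. A worst-case mean squared error of order $1/n$ is attainable if $d\le n/C$ and unattainable if $d/n\to\infty$.
\end{corollary}

We now return to Example~\ref{ex:ate}. Let $\mathcal I=\E[p(X)(1-p(X))XX^\top]$ be the Fisher information. For fixed $d$, inserting the logistic maximum likelihood estimator into the sample average of $h$ gives an estimator with influence function
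\[
\varphi_{\rm ML}(z)=h(z,\lambda^\star)-\theta+\nabla\bar h(\lambda^\star)^\top\mathcal I^{-1}x\,(a-p(x)).
\]

\begin{theorem}[Treatment effects and logistic regression]\label{thm:ate}
Consider Example~\ref{ex:ate} with either choice of $h$. Set $n_0=\lceil\sqrt{nD}\rceil$, and use the pilot $\lambda_0$ both in $g$ and in \eqref{eq:encoding}. If $n\ge Cd$, then $\E(\widehat\theta-\theta)^2\le C/n$. If $\kappa$ is fixed and $d=o(n)$, then \eqref{eq:linear} holds with $\varphi_{\rm ML}$ in place of $\varphi$. If $\|\varphi_{\rm ML}(Z)\|_{L^2}$ is also bounded away from zero, then $\sqrt n(\widehat\theta-\theta)/\|\varphi_{\rm ML}(Z)\|_{L^2}$ converges in distribution to $\mathcal N(0,1)$.
\end{theorem}

For fixed regularity constants, Theorem~\ref{thm:ate} lowers the sample size requirement of \cite{Su23} from $d^{3/2}$ to $d$. For contrasts of the coefficients, the limiting variance is the inverse Fisher information $v^\top\mathcal I^{-1}v$.

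\begin{remark}[Least squares]
Theorem~\ref{thm:general} also improves the dimension condition for linear equations. Let $g(z,\lambda)=x(x^\top\lambda-y)$ and $h(z,\lambda)=v^\top\lambda$ with $\|v\|=1$. Suppose only that $\|Y\|_{L^4}\le\kappa$, $\|u^\top X\|_{L^4}\le\kappa$ and $\|u^\top X\|_{L^2}\ge1/\kappa$ for all unit vectors $u$. Then $\|\lambda^\star\|\le\kappa^2$, and Assumption~\ref{ass:main} follows from the Cauchy--Schwarz inequality. Let $d=o(n)$, and let $\lambda_0$ be the least squares estimator on $n_0=\lceil\sqrt{nD}\rceil$ observations. Under these moment conditions, the empirical Gram matrix dominates $\frac12\E[XX^\top]$ with probability tending to one whenever $d/n_0\to0$ \cite{Oliveira16}. The average of $g(Z_i,\lambda^\star)$ has expected squared norm at most $M^2d/n_0$. Hence $\lambda_0$ is consistent, and the proof of Theorem~\ref{thm:cal} gives \eqref{eq:linear}. Asymptotic linearity thus holds under $d=o(n)$, compared with $d\log^2(en)=o(n)$ in \cite{ChangKuchibhotla26}.
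\end{remark}

\begin{remark}[Scope]
The estimator requires an upper bound on $\kappa$, and we have not optimized the constants, which grow rapidly with $\kappa$. Our results determine the order of the critical sample size. They do not identify the largest constant ratio $d/n$ at which the root-$n$ rate survives. The lower bounds are proved for Example~\ref{ex:cal} only.
\end{remark}

\section{Efficient computation}\label{sec:computation}

Formula \eqref{eq:estimator} involves multilinear forms of order up to $K$, but these forms never have to be stored. It suffices to evaluate the polynomials $T_j$ at signed sums of the block averages, and Proposition~\ref{prop:T} reduces this to arithmetic with univariate power series. We write $e_j$ for the elementary symmetric polynomial of degree $j$ in $K$ variables.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\hline
\textbf{Algorithm 1:} Polarized balancing\\
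\hline
\textbf{For each} $\zeta\in\{-1,1\}^K$ \textbf{do}\\
\quad\textbf{Step 1:} Set $(\Phi,\eta)=\sum_{i=1}^K\zeta_i\bar F_i$ and $\delta(t)=0$.\\
\quad\textbf{Step 2:} Repeat $K$ times: $\delta(t)\leftarrow t\,\Phi(\delta(t))$ modulo $t^{K+1}$.\\
\quad\textbf{Step 3:} For $j=1,\dots,K$, let $\tau_j(\zeta)$ be the coefficient of $t^j$ in $t\,\eta(\delta(t))$.\\[2pt]
\textbf{Return} $\ 2M\,2^{-K}\sum_\zeta\sum_{j=1}^K\frac{(K-j)!}{K!}\,e_j(\zeta)\,\tau_j(\zeta)$.\\[2pt]
\hline
\end{tabular}
\end{center}

\begin{proposition}[Correctness and complexity]\label{prop:computation}
Algorithm~1 returns $\widetilde\theta$. In Examples~\ref{ex:cal} and~\ref{ex:ate}, it uses $O(2^KK^2N(d+K))$ real arithmetic operations and evaluations of the exponential function.
\end{proposition}

Since $K=\lceil8M^2\log n\rceil$, this count is polynomial in $n$, with an exponent that depends on $\kappa$. In Example~\ref{ex:cal}, neither the pilot nor Step~2 uses the outcomes, and Step~3 is linear in them. Thus $\widetilde\theta=\sum_iw_iY_i$ for weights $w_i$ that depend only on the features and on $m$. As with entropy balancing, one set of weights serves every outcome, although our weights can be negative.

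\section{Appendix}\label{sec:appendix}

The proofs are arranged by section. We use two standard facts \cite{Vershynin18}. The unit ball of $\R^k$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^k$ points. For $q\ge1$, the largest modulus among $L$ random variables of sub-Gaussian norm at most $s$ has $L^q$ norm at most an absolute constant times $s\sqrt{q+\log L}$.

\subsection{Proofs of Section~\ref{sec:problem}}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Since $X$ is $\kappa$-regular, for every fixed $q$ and $R$ the norms $\|u^\top X\|_{L^q}$ and $\|e^{|X^\top\lambda|}\|_{L^q}$ are bounded, uniformly in $d$, over $\|u\|\le1$ and $\|\lambda\|\le R$. This holds for complex $u$ and $\lambda$ as well, by separating real and imaginary parts. H\"older's inequality now gives Assumption~\ref{ass:main}(i). In Example~\ref{ex:cal} we also use $|u^\top m|\le\E|e^{X^\top\lambda^\star}u^\top X|$.

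For a positive function $w$ and a real unit vector $u$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:curvature}
\E[w(X)(u^\top X)^2]\ge\frac{(\E(u^\top X)^2)^2}{\E[(u^\top X)^2/w(X)]}\ge\frac{1}{C\,\|1/w(X)\|_{L^2}} .
\end{equation}
We have $J=\E[w(X)XX^\top]$, with $w(x)=e^{x^\top\lambda^\star}$ in Example~\ref{ex:cal} and $w(x)=p(x)/(1+e^{x^\top\lambda_0})$ in Example~\ref{ex:ate}. In both cases $\|1/w(X)\|_{L^2}\le C$, which proves Assumption~\ref{ass:main}(ii). As $\|J^{-1}\nabla\bar h(\lambda^\star)\|\le M^2$ and $Y$ is bounded in $L^4$, H\"older's inequality also gives $\E|\varphi(Z)|^3\le C$.

To construct the pilot, put $(S,V)=(1,m)$ in Example~\ref{ex:cal} and $(S,V)=(1-A,AX)$ in Example~\ref{ex:ate}. The gradient of $L(\lambda)=\E[Se^{X^\top\lambda}-V^\top\lambda]$ vanishes at $\lambda^\star$. By \eqref{eq:curvature} with $w(x)=\E[S\mid X=x]\,e^{x^\top\lambda}$, its Hessian dominates $I/C$ on the ball $\|\lambda\|\le\kappa$.

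Define $b\ge0$ by $e^b=(n_0/D)^{1/4}$. Let $\psi(t)=e^t$ for $t\le b$ and $\psi(t)=e^b(1+t-b)$ for $t>b$. The function $\psi$ is convex and $e^b$-Lipschitz, and $0\le e^t-\psi(t)\le e^{2t-b}$. Let $\lambda_0$ minimize
\[
\widehat L(\lambda)=\frac1{n_0}\sum_{i=1}^{n_0}\big(S_i\psi(X_i^\top\lambda)-V_i^\top\lambda\big)
\]
over $\|\lambda\|\le\kappa$, up to an additive error $e^{-b}$. Write $\Gamma=\widehat L-\E\widehat L$ and $\Delta=\sup_{\|\lambda\|\le\kappa}|\Gamma(\lambda)-\Gamma(0)|$. Since $0\le L-\E\widehat L\le Ce^{-b}$ on the ball,
\[
\|\lambda_0-\lambda^\star\|^2\le C\big(L(\lambda_0)-L(\lambda^\star)\big)\le C(e^{-b}+\Delta).
\]
Apart from the deterministic term $m^\top\lambda$, each summand of $\widehat L(\lambda)-\widehat L(0)$ is an $e^b$-Lipschitz function of $X_i^\top\lambda$ that vanishes at zero. Let $\zeta_i$ be independent uniform signs. Symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{LedouxTalagrand91} give, for $q\ge1$,
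\[
\|\Delta\|_{L^q}\le4\kappa e^b\,\bigg\|\,\Big\|\frac1{n_0}\sum_{i=1}^{n_0}\zeta_iX_i\Big\|\,\bigg\|_{L^q}\le Ce^b\sqrt{\frac{d+q}{n_0}} .
\]
The last step uses a $1/2$-net of the unit ball. Markov's inequality with $q=2\log n$ shows that $\Delta\le C(D/n_0)^{1/4}$ with probability at least $1-n^{-2}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:T}]
Restrict $F=(\Phi,\eta)$ to the intersection of the open unit ball of $\Ban$ with a complex line. On this set the iterates $F\mapsto\Phi^{\circ k}(0)$ are holomorphic and bounded by one, and they converge pointwise to $\delta_\Phi\in U$. By Montel's theorem $\delta_\Phi$ is holomorphic there, and hence so is $T(F)$. A bounded function that is holomorphic on every complex line is holomorphic \cite[Section~8]{Mujica86}. Since $|T|\le1$ and $T(0)=0$, its Taylor expansion at zero and Cauchy's inequalities give the series and the bound on $T_j$.

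For small $|t|$ we have $T(tF)=t\,\eta(\delta(t))$, where $\delta(t)=\delta_{t\Phi}$ solves $\delta(t)=t\,\Phi(\delta(t))$. This identifies $T_j(F)$. Since $\delta(0)=0$, comparing coefficients determines the coefficient of $t^k$ in $\delta(t)$ recursively as a real polynomial in the Taylor coefficients of $\Phi$ of degree less than $k$. The last assertion follows.
\end{proof}

\subsection{Proofs and auxiliary results for Section~\ref{sec:guarantees}}

We use the polarization identity. If $\Lambda$ is a symmetric $q$-linear form, $\zeta_1,\dots,\zeta_k$ are independent uniform signs, $W=\sum_{i=1}^k\zeta_iF_i$, and $i_1,\dots,i_q$ are distinct, then
\begin{equation}\label{eq:polarization}
q!\,\Lambda(F_{i_1},\dots,F_{i_q})=\E_\zeta\big[\zeta_{i_1}\cdots\zeta_{i_q}\,\Lambda(W,\dots,W)\big].
\end{equation}
Indeed, after expanding the right side, only the permutations of $(i_1,\dots,i_q)$ have nonzero expectation.

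\begin{proof}[Proof of Proposition~\ref{prop:polar}]
Put $q=l-1$. Let $\|F\|=1$ and $W\ne0$. The polynomial $t\mapsto B(W+tF)$ is bounded by $e\|W\|^l$ on the disc $|t|\le\|W\|/l$, and its derivative at zero is $l\,\check B(W,\dots,W,F)$. Cauchy's inequality gives
\[
|\check B(W,\dots,W,F)|\le e\|W\|^q .
\]
By \eqref{eq:polarization}, the linear functional $F\mapsto\check B(G_1,\dots,G_q,F)$ therefore has norm at most
\[
\frac{e}{q!}\,\E_\zeta\Big\|\sum_{i=1}^q\zeta_iG_i\Big\|^q .
\]
We condition on $G_1,\dots,G_q$ and apply the hypothesis to $G_l$. For every fixed $\zeta$, the sum $\sum_{i\le q}\zeta_iG_i$ has the law of $\sqrt q\,G$. Together with Jensen's inequality, this yields
\[
\E|\check B(G_1,\dots,G_l)|^2\le e^2s^2\,\frac{q^q}{(q!)^2}\,\E\|G\|^{2q}.
\]
The claim follows from $q!\ge(q/e)^q$.
\end{proof}

The next two lemmas assume the hypotheses of Theorem~\ref{thm:general}. We write $c=1/(4M^2)$, and $\mu=(\bar\Phi,\bar\eta)$ denotes the pointwise mean of $F_Z$.

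\begin{lemma}[The population map]\label{lem:mean}
We have $\|\mu\|\le1-2c$ and $2M\,T(\mu)=\theta$. Moreover, the derivative $T'(\mu)\in\Ban^*$ satisfies $2M\,T'(\mu)(F_z-\mu)=\varphi(z)$ for every $z$.
\end{lemma}

\begin{proof}
For $\delta\in U$, the vector $v=\lambda_0+r\delta-\lambda^\star$ has norm at most $2r$. Cauchy's inequalities give
\[
\|\bar g(\lambda^\star+v)-Jv\|\le M\sum_{k\ge2}(\|v\|/2)^k\le2Mr^2 .
\]
The real symmetric matrix $I-J/M$ has its eigenvalues in $[1/2,1-M^{-2}]$. Hence
\[
\|\bar\Phi(\delta)\|\le\|(I-J/M)\delta\|+\frac{\|J(\lambda_0-\lambda^\star)\|}{Mr}+2r\le1-\frac1{M^2}+\frac{5r}2=1-2c .
\]
Also $|\bar\eta|\le1/2\le1-2c$. The point $\delta^\star=(\lambda^\star-\lambda_0)/r$ lies in $U$ and is fixed by $\bar\Phi$. Thus $T(\mu)=\bar\eta(\delta^\star)=\theta/(2M)$.

The Jacobian of $\bar\Phi$ at $\delta^\star$ is $I-J/M$. Implicit differentiation of the fixed point equation gives
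\[
T'(\mu)(\Phi,\eta)=\eta(\delta^\star)+M\,\nabla\bar\eta(\delta^\star)^\top J^{-1}\Phi(\delta^\star).
\]
Here $\nabla\bar\eta(\delta^\star)=r\nabla\bar h(\lambda^\star)/(2M)$. For $(\Phi,\eta)=F_z-\mu$ we have $\Phi(\delta^\star)=-g(z,\lambda^\star)/(Mr)$ and $\eta(\delta^\star)=(h(z,\lambda^\star)-\theta)/(2M)$. Substituting these values yields \eqref{eq:influence}.
\end{proof}

Let $F_{z,k}$ and $\mu_k$ be the homogeneous parts of degree $k$ in the Taylor expansions of $F_z$ and $\mu$ in $\delta$. Both expansions converge in $\Ban$, because both maps are holomorphic on a neighborhood of the closed ball of radius $2$. Their coefficients are real.

\begin{lemma}[The noise]\label{lem:noise}
Let $s=4+2/r$. For every $\ell\in\Ban^*$, the variable $\ell(F_Z-\mu)$ is centered and has $L^2$ norm at most $s\|\ell\|$. The coefficients of the polynomial map $\sum_{k\le K}F_{Z,k}$ are square integrable. If $G$ is the polynomial map whose coefficients are centered and jointly Gaussian with the same covariance, then
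\[
\|\ell(G)\|_{L^2}\le s\|\ell\|\quad\text{for all }\ell\in\Ban^*,\qquad\big(\E\|G\|^q\big)^{1/q}\le C\sqrt{d+q}\quad\text{for all }q\ge1 .
\]
\end{lemma}

\begin{proof}
Call $\ell$ an \emph{evaluation} if $\ell(\Phi,\eta)=u^\top\Phi(\delta)$ or $\ell(\Phi,\eta)=\eta(\delta)$ for some $\|u\|\le1$ and $\delta\in U$. Cauchy's formula reads
\[
F_{z,k}(\delta)=\frac{2^{-k}}{2\pi}\int_0^{2\pi}F_z(2e^{\mathrm i\alpha}\delta)\,e^{-\mathrm ik\alpha}\,\mathrm d\alpha .
\]
Assumption~\ref{ass:main}(i) and Minkowski's inequality show that every evaluation satisfies
\begin{equation}\label{eq:weak}
\|\ell(F_{Z,k})\|_{L^2}\le(2+1/r)\,2^{-k}=s\,2^{-k-1}.
\end{equation}
By Fubini's theorem, $\E F_{Z,k}=\mu_k$.

The $k$-homogeneous polynomial maps form a finite-dimensional space, whose norm is the supremum of the moduli of the evaluations. The evaluations thus span its dual, so the coefficients of $F_{Z,k}$ are square integrable. By the bipolar theorem, the dual unit ball is the closed absolutely convex hull of the evaluations. Hence \eqref{eq:weak} holds for all $\ell\in\Ban^*$ with $\|\ell\|\le1$. Centering and summing over $k$ proves the assertions about $\ell(F_Z-\mu)$ and $\ell(G)$.

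Let $G^{(k)}$ be the part of $G$ of degree $k$. For $k\ge1$, it is bounded by $e\|G^{(k)}\|$ on the ball of radius $1+1/k$. By Cauchy's inequality it is $ek\|G^{(k)}\|$-Lipschitz on $U$. Take a $1/(2ek)$-net for $\delta$, or a single point if $k=0$, and a $1/2$-net for $u$. Then $\|G^{(k)}\|$ is at most four times the largest modulus among at most $(C(k+1))^{4d}$ fixed evaluations of $G^{(k)}$. The real and imaginary parts of each of them are Gaussian with standard deviation at most $s2^{-k-1}$. Therefore
\[
\big(\E\|G^{(k)}\|^q\big)^{1/q}\le C\,2^{-k}\sqrt{d\log(k+2)+q}.
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textit{Step 1: expansion at the true mean.} Let $T_{\le K}=\sum_{j\le K}T_j$. If $\|F\|\le c$, then $\|\mu+F\|\le1-c$ by Lemma~\ref{lem:mean}. Proposition~\ref{prop:T} then gives
\[
|T_{\le K}(\mu+F)|\le\frac1c,\qquad|(T-T_{\le K})(\mu+F)|\le\frac{e^{-cK}}c .
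\]
Write $T_{\le K}(\mu+F)=\sum_{l=0}^KB_l(F)$, where $B_l$ is $l$-homogeneous. Thus $B_0=T_{\le K}(\mu)$, and for $l\ge1$
\[
\check B_l(F_1,\dots,F_l)=\sum_{j=l}^K\binom jl\check T_j(F_1,\dots,F_l,\mu,\dots,\mu).
\]
Cauchy's inequalities yield
\begin{equation}\label{eq:cauchy}
|B_0-T(\mu)|\le\frac{e^{-cK}}c,\qquad\|B_1-T'(\mu)\|\le\frac{e^{-cK}}{c^2},\qquad|B_l(F)|\le\frac{\|F\|^l}{c^{l+1}} .
\end{equation}

\textit{Step 2: orthogonal decomposition.} Substitute $\bar F_i=\mu+\varepsilon_i$ into \eqref{eq:estimator} and expand by multilinearity. A set of $l$ blocks is contained in $\binom{K-l}{j-l}$ sets of $j$ blocks, and $\binom{K-l}{j-l}/\binom Kj=\binom jl/\binom Kl$. We obtain the Hoeffding decomposition
\[
\frac{\widetilde\theta}{2M}=B_0+\sum_{l=1}^KH_l,\qquad H_l=\binom Kl^{-1}\sum_{i_1<\dots<i_l}\check B_l(\varepsilon_{i_1},\dots,\varepsilon_{i_l}).
\]
By Proposition~\ref{prop:T} and \eqref{eq:polarization}, the forms $\check B_l$ depend only on the Taylor coefficients of their arguments of degree at most $K$. The corresponding coefficient vectors of $\varepsilon_1,\dots,\varepsilon_K$ are real, independent, centered and square integrable. Terms indexed by different sets of blocks are therefore orthogonal in $L^2$.

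Set $R_2=2M\sum_{l\ge2}H_l$, which is orthogonal to $2M(B_0+H_1)-\theta$. By Lemma~\ref{lem:mean}, the latter quantity equals $N^{-1}\sum_i\varphi(Z_i)+R_1$, where
\[
R_1=2M\big(B_0-T(\mu)\big)+\frac{2M}N\sum_{i=1}^N\big(B_1-T'(\mu)\big)(F_{Z_i}-\mu).
\]
Lemma~\ref{lem:noise} and \eqref{eq:cauchy} give $\|R_1\|_{L^2}\le Ce^{-cK}$.

\textit{Step 3: the higher-order terms.} The second moment of a multilinear form in independent centered vectors depends only on their covariance matrices. The relevant coefficients of $\varepsilon_i$ have the same covariance as those of $\sqrt{K/N}\,G$. Hence we have the identity
\[
\E H_l^2=\binom Kl^{-1}\Big(\frac KN\Big)^l\,\E\,\check B_l(G_1,\dots,G_l)^2 .
\]
Let $l\ge2$. We apply Proposition~\ref{prop:polar} to $c^{l+1}B_l$, and we use Lemma~\ref{lem:noise} together with the inequalities $\binom Kl\ge(K/l)^l$ and $l^l\le e\,l\,(l-1)^{l-1}$. This gives
\[
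\E H_l^2\le\frac{l^l}{N^l}\cdot\frac{e^2s^2}{c^{2l+2}}\Big(\frac{e^2}{l-1}\Big)^{l-1}\big(C(d+l)\big)^{l-1}\le\frac{C_1l}{N}\Big(\frac{C_1(d+l)}{N}\Big)^{l-1},
\]
where $C_1$ depends only on $M$. If $N\ge2C_1(d+K)$, then
\[
\sum_{l=2}^K\E H_l^2\le\frac{C_1^2}{N^2}\sum_{l\ge2}l\,(d+l)\,2^{-(l-2)}\le\frac{Cd}{N^2}.
\]
This is the required bound on $R_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
By Proposition~\ref{prop:pilot}, we can choose $C_0\ge1$ such that $\|\lambda_0-\lambda^\star\|\le r^2$ with probability at least $1-n^{-2}$. We have $n-N\le n_0+K\le CD$. Since $d\ge1$, the ratio $n/D$ exceeds any prescribed constant once $n/d$ is large enough. In that case $N\ge n/2$, and the sample size condition of Theorem~\ref{thm:general} holds.

We apply that theorem conditionally on the pilot. As $|\theta|\le M$, the projection onto $[-2M,2M]$ does not increase the error and bounds it by $3M$. Thus
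\[
\E(\widehat\theta-\theta)^2\le\Big(\frac{\sigma}{\sqrt N}+\frac C{n^2}\Big)^2+\frac{Cd}{N^2}+\frac{9M^2}{n^2}.
\]
Because $\sigma\le C$ and $1/N-1/n\le CD/n^2$, this proves \eqref{eq:mse}.

Now let $d=o(n)$, so that $N/n\to1$. Chebyshev's inequality shows that $\widehat\theta=\widetilde\theta$ with probability tending to one. On the event that the pilot is accurate, $R_1+R_2$ has $L^2$ norm $o(n^{-1/2})$. The averages of $\varphi$ over the $N$ observations in the blocks and over all $n$ observations differ by a variable with second moment $\sigma^2(1/N-1/n)=o(1/n)$. This proves \eqref{eq:linear}. The limit law follows from Lyapunov's theorem, since $\E|\varphi(Z)|^3\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts $X=(1,W)$ with $W\in\R^{d-1}$, and $m=(1,0,\dots,0)$.

(i) Let $k=\min\{d,n\}-1$. Let $W$ be standard Gaussian, and let $Y=\alpha+\sum_{j\le k}\beta_jW_j+\xi$, where $\xi$ is an independent standard Gaussian variable, $|\alpha|\le1$ and $|\beta_j|\le k^{-1/2}$. These models belong to $\mathcal P(\kappa_0,d)$ for an absolute constant $\kappa_0$. They satisfy $\lambda^\star=0$, $\theta=\alpha$ and $\varphi(Z)=\xi$, so $\sigma^2=1$.

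Let $\alpha,\sqrt k\beta_1,\dots,\sqrt k\beta_k$ have independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Condition on all features, and let $\mathbf W\in\R^{n\times k}$ contain the first $k$ coordinates of the observed vectors $W$. The information matrix of the outcomes and the prior together is
\[
\mathcal J=\begin{pmatrix}n+\pi^2&\mathbf 1^\top\mathbf W\\ \mathbf W^\top\mathbf 1&\mathbf W^\top\mathbf W+\pi^2kI\end{pmatrix}.
\]
The multivariate van Trees inequality \cite{GillLevit95} bounds the conditional Bayes risk of any estimator of $\alpha$ from below by
\[
(\mathcal J^{-1})_{11}=\frac1{n+\pi^2-\mathbf 1^\top\mathbf H\mathbf 1},\qquad\mathbf H=\mathbf W(\mathbf W^\top\mathbf W+\pi^2kI)^{-1}\mathbf W^\top .
\]
Changing the sign of a row of $\mathbf W$ preserves its law, so the off-diagonal entries of $\mathbf H$ have mean zero. Let $\nu_1,\dots,\nu_k$ be the eigenvalues of $\mathbf W^\top\mathbf W$. The Wishart moments are $\E\sum_j\nu_j=nk$ and $\E\sum_j\nu_j^2=nk(n+k+1)$. By the Cauchy--Schwarz inequality and $k+1\le n$,
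\[
\E[\mathbf 1^\top\mathbf H\mathbf 1]=\E\tr\mathbf H=\E\sum_j\frac{\nu_j}{\nu_j+\pi^2k}\ge\frac{(\E\sum_j\nu_j)^2}{\E\sum_j\nu_j(\nu_j+\pi^2k)}=\frac{nk}{n+k+1+\pi^2k}\ge\frac k{12}.
\]
By Jensen's inequality, the Bayes risk is at least
\[
\frac1{n+\pi^2-k/12}\ge\frac1n+\frac{k/12-\pi^2}{n^2}\ge\frac1n+\frac{k+1}{24n^2},
\]
where the last step uses $k+1\ge240$.

(ii) We use the standard comparison of one distribution with a mixture. Let $k=d-1$ and $\rho^2=\min\{1,\sqrt k/n\}$. Under $\PP_0$, the outcome $Y$ is uniform on $\{0,1\}$ and $W$ is an independent standard Gaussian vector, so $\theta=1/2$. For $v\in\{\pm k^{-1/2}\}^k$, let $\PP_v$ have the same law of $Y$, and let $W$ given $Y$ have law $\mathcal N(\rho Yv,I)$.

Tilting $\PP_v$ by $e^{-t\rho v^\top W}$ changes the odds of $Y=1$ to $e^{-t\rho^2}$ and the conditional law of $W$ to $\mathcal N(\rho(Y-t)v,I)$. The tilted mean of $W$ thus vanishes if $t/(1-t)=e^{-t\rho^2}$. This equation has a solution $t\in[1/3,1/2]$, which does not depend on $v$, and then $\theta=t$. The vector $\lambda^\star$, including its normalizing first coordinate, has norm at most one. Furthermore, for $u=(u_1,u')$,
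\[
\E(u^\top X)^2\ge(u_1+\rho v^\top u'/2)^2+\|u'\|^2\ge\|u\|^2/2 .
\]
Hence all these models lie in $\mathcal P(\kappa_0,d)$ for an absolute constant $\kappa_0$. The two values of $\theta$ differ by
\[
\tfrac12-t=\tfrac12\tanh(t\rho^2/2)\ge\rho^2/14 .
\]

Let $v,v'$ be independent and uniform, and independent of the outcomes. The mixture $\E_v\PP_v^n$ satisfies
\[
1+\chi^2\big(\E_v\PP_v^n,\PP_0^n\big)=\E\exp\Big(\rho^2v^\top v'\sum_{i=1}^nY_i\Big)\le\exp\Big(\frac{n^2\rho^4}{2k}\Big)\le e^{1/2}.
\]
Its total variation distance from $\PP_0^n$ is therefore at most $1/2$. For every value of $\theta'$ we have $(\theta'-\frac12)^2+(\theta'-t)^2\ge\frac12(\frac12-t)^2$. Integrating against the minimum of the two measures shows that one of the two risks is at least $\frac18(\rho^2/14)^2$. Since $\rho^4\ge\frac12\min\{1,d/n^2\}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
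By Proposition~\ref{prop:pilot}, $\|\lambda_0-\lambda^\star\|\le C(D/n)^{1/16}$ with probability at least $1-n^{-2}$. If $n/d$ is large enough, this bound is at most $r^2$, we have $N\ge n/2$, and the sample size condition of Theorem~\ref{thm:general} holds. Conditionally on the pilot, $g$ is a fixed function that satisfies Assumption~\ref{ass:main}. The argument for Theorem~\ref{thm:cal} then gives the bound $C/n$. If $d=o(n)$, it also gives $N/n\to1$ and
\[
\widehat\theta-\theta=\frac1N\sum_{i=n_0+1}^{n_0+N}\varphi(Z_i)+o_P(n^{-1/2}),
\]
where $\varphi$ depends on $\lambda_0$.

If $\lambda_0$ were equal to $\lambda^\star$, we would have $g(z,\lambda^\star)=x(p(x)-a)$, $J=\mathcal I$ and $\varphi=\varphi_{\rm ML}$. The function $t\mapsto(1+e^t)^{-1}$ is Lipschitz. H\"older's inequality therefore gives, for every unit vector $u$,
\[
\|J-\mathcal I\|+\big\|u^\top\big(g(Z,\lambda^\star)-X(p(X)-A)\big)\big\|_{L^2}\le C\|\lambda_0-\lambda^\star\| .
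\]
Both $J$ and $\mathcal I$ dominate $I/M$, so $\|\varphi(Z)-\varphi_{\rm ML}(Z)\|_{L^2}\le C\|\lambda_0-\lambda^\star\|$ conditionally on the pilot. Both functions are centered. Replacing $\varphi$ by $\varphi_{\rm ML}$ thus changes the average by $o_P(n^{-1/2})$. We pass to the full sample and obtain the limit law as in the proof of Theorem~\ref{thm:cal}.
\end{proof}

\subsection{Proof for Section~\ref{sec:computation}}

\begin{proof}[Proof of Proposition~\ref{prop:computation}]
By induction, after $k$ iterations of Step~2 the series $\delta(t)$ agrees with the solution of $\delta(t)=t\,\Phi(\delta(t))$ modulo $t^{k+1}$. Proposition~\ref{prop:T} then gives $\tau_j(\zeta)=T_j(\sum_i\zeta_i\bar F_i)$. Summing \eqref{eq:polarization} over all sets of $j$ blocks yields
\[
j!\sum_{i_1<\dots<i_j}\check T_j(\bar F_{i_1},\dots,\bar F_{i_j})=2^{-K}\sum_\zeta e_j(\zeta)\,\tau_j(\zeta).
\]
Hence the output equals \eqref{eq:estimator}.

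In the examples, an iteration of Step~2 or an execution of Step~3 forms the scalar series $f(t)=\pm x^\top(\lambda_0+r\delta(t))$ for each observation, exponentiates it, and adds a multiple of the result to a running sum. Forming the series and updating the sum take $O(dK)$ operations. The coefficients of $e^f$ follow from $(e^f)'=f'e^f$ in $O(K^2)$ operations. There are $K+1$ such passes over $N$ observations for each of the $2^K$ sign vectors. Finally, the numbers $e_j(\zeta)$ are the coefficients of $\prod_i(1+\zeta_it)$ and take $O(K^2)$ operations per sign vector.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AtheyImbensWager18} S.~Athey, G.~W. Imbens, and S.~Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem{Bonhomme24} S.~Bonhomme, K.~Jochmans, and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.

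\bibitem{Cattaneo19} M.~D. Cattaneo, M.~Jansson, and X.~Ma. Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.}, 86, 2019.

\bibitem{CelentanoWainwright23} M.~Celentano and M.~J. Wainwright. Challenges of the inconsistency regime: novel debiasing methods for missing data models. Preprint, 2023.

\bibitem{ChanYamZhang16} K.~C.~G. Chan, S.~C.~P. Yam, and Z.~Zhang. Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{J. R. Stat. Soc. B}, 78, 2016.

\bibitem{ChangKuchibhotla26} W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. Preprint, 2026.

\bibitem{ChenChenYu23} R.~Chen, G.~Chen, and M.~Yu. Entropy balancing for causal generalization with target sample summary information. \emph{Biometrics}, 79, 2023. arXiv:2201.08012.

\bibitem{ChenLiuMukherjee24} X.~Chen, L.~Liu, and R.~Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint, 2024.

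\bibitem{Csiszar75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3, 1975.

\bibitem{DevilleSarndal92} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87, 1992.

\bibitem{EarleHamilton70} C.~J. Earle and R.~S. Hamilton. A fixed point theorem for holomorphic mappings. In \emph{Global Analysis}, Proc. Sympos. Pure Math. 16. AMS, 1970.

\bibitem{GillLevit95} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{Haberman84} S.~J. Haberman. Adjustment by minimum discriminant information. \emph{Ann. Statist.}, 12, 1984.

\bibitem{Hainmueller12} J.~Hainmueller. Entropy balancing for causal effects. \emph{Political Analysis}, 20, 2012.

\bibitem{HeShao00} X.~He and Q.-M. Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73, 2000.

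\bibitem{Jiang22} K.~Jiang, R.~Mukherjee, S.~Sen, and P.~Sur. A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. Preprint, 2022.

\bibitem{KoltchinskiiLi23} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.

\bibitem{Kwapien87} S.~Kwapie\'n. Decoupling inequalities for polynomial chaos. \emph{Ann. Probab.}, 15, 1987.

\bibitem{LedouxTalagrand91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lin24} L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. Preprint, 2024.

\bibitem{Liu17} L.~Liu, R.~Mukherjee, W.~K. Newey, and J.~M. Robins. Semiparametric efficient empirical higher order influence function estimators. Preprint, 2017.

\bibitem{Mackey18} L.~Mackey, V.~Syrgkanis, and I.~Zadik. Orthogonal machine learning: power and limitations. In \emph{ICML}, 2018.

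\bibitem{Mujica86} J.~Mujica. \emph{Complex Analysis in Banach Spaces}. North-Holland, 1986.

\bibitem{Oliveira16} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.

\bibitem{Portnoy88} S.~Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 1988.

\bibitem{Robins08} J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.

\bibitem{Su23} F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is the estimated propensity score better? High-dimensional analysis and bias correction. Preprint, 2023.

\bibitem{SurCandes19} P.~Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA}, 116, 2019.

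\bibitem{Tan20} Z.~Tan. Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.}, 48, 2020.

\bibitem{Vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZhangRothenhausler26} I.~Zhang and D.~Rothenh\"ausler. Summary-powered prediction under distribution shift. arXiv:2609.30908, 2026.

\bibitem{ZhaoPercival17} Q.~Zhao and D.~Percival. Entropy balancing is doubly robust. \emph{J. Causal Inference}, 5, 2017.

\bibitem{ZhouLiZhang21} F.~Zhou, P.~Li, and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. Preprint, 2021.

\end{thebibliography}
\end{document}
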